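# Strong Laws for Multidimensional Convex Regression under Minimal Moment Conditions

Claude

*Autonomous unpublished manuscript*

The least-squares estimator of a convex function of $d$ variables is known to converge almost surely, uniformly on compact sets, when the observations are independent and have finite variance. We show that a first-moment condition suffices, even for stationary ergodic data and under model misspecification. This settles a conjecture of Lim and Glynn. When the noise is independent of an integrable design, a finite mean is also necessary. We then determine the speed of convergence in every dimension. Where the regression function is smooth and strongly convex, the uniform error is almost surely $o(n^{-2(p-1)/(p(d+2))})$ if and only if the noise has a finite $p$th moment, for a range of $p$ that always contains $(1,2]$.

*Subject classifications:* nonparametric regression; convex functions; heavy tails; strong laws; rates of convergence.

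## 1. Introduction

We study least-squares estimation of a convex function of several variables. The data $(X_1,Y_1),\ldots,(X_n,Y_n)$ satisfy

$$Y_i=f_*(X_i)+\nu_i, \tag{1}$$

and the estimator $\hat g_n$ minimizes the sum of squared residuals over all convex functions, with no bound on values or slopes. Lim and Glynn (2012, Theorem 1) and Seijo and Sen (2011) proved that $\hat g_n\to f_*$ almost surely (a.s.), uniformly on compact sets, when the noise has mean zero and finite variance.

We determine how much integrability is really needed. Suppose for now that the data are independent and identically distributed (i.i.d.), that $\nu$ is independent of $X$, and that $\mathbb E\|X\|<\infty$. Then

$$\hat g_n\to f_*\text{ a.s., uniformly on compact sets}\iff \mathbb E|\nu|<\infty\text{ and }\mathbb E\nu=0. \tag{2}$$

Suppose also that $\mathbb E\nu=0$ and that, near a cube $K$, the design is regular and $f_*$ is smooth and strongly convex. Then

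$$n^{\frac{2(p-1)}{p(d+2)}}\sup_K|\hat g_n-f_*|\to0\text{ a.s.}\iff\mathbb E|\nu|^p<\infty \tag{3}$$

for $1<p<p_d$, where $p_d>2$ is explicit. These are the counterparts, for convex regression, of the strong laws of Kolmogorov and of Marcinkiewicz and Zygmund.

The question matters in simulation. The waiting time of a given customer in a queue with heavy-tailed service times can have a convex mean and an infinite variance (see §5). For isotone regression, consistency under first-moment conditions is classical (Hanson et al. 1973), but it rests on a formula for the estimator in terms of local averages. No such formula is available here.

In one dimension, consistency of convex regression goes back to Hanson and Pledger (1976), and Dümbgen et al. (2004) obtained uniform rates under light-tailed noise. In several dimensions, Han and Wellner (2016), Kur et al. (2024), Wang (2026), and Cheng and Zhang (2026) studied $L^2$ risk under light-tailed noise. Han and Wellner (2019) and Kuchibhotla and Patra (2022) allow heavy tails in $L^2$ bounds for uniformly bounded classes, and Baraud and Maillard (2025) handle heavy tails with a different estimator. Lim (2020) studies misspecification on the unit cube in an $L^2$ framework. Our results differ from this work in four respects.

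1. The variance may be infinite, the data may be dependent, and no moment of $f_*(X)$ is required (Theorem 1).

2. Under misspecification, the unmodified estimator converges to the best convex approximation of $f_*$, on bounded and unbounded domains alike (Theorem 2). Lim and Glynn (2012, §2) conjectured this under second moments, and proved it for an estimator confined between zero and a known envelope.

3. The moment conditions are shown to be necessary in two broad settings (Theorem 3).

4. We obtain exact uniform rates in every dimension (Theorem 4). To our knowledge, no sharp uniform rate has been published for this estimator when $d\ge2$.

The earlier consistency proofs begin by bounding the empirical $L^2$ norm of $\hat g_n$ by that of the data. That bound is useless when the variance is infinite. We instead test the optimality condition against a truncation of the error, an idea familiar from elliptic equations with $L^1$ data (Boccardo and Gallouët 1989). Pointwise truncation destroys convexity, and our main tool is a truncation that preserves it (Proposition 2). Other borrowed arguments are credited where they occur.

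Section 2 states the results and §3 proves them. Section 4 gives two extensions, and §5 gives two examples.

## 2. The Main Results

Let $\Omega\subset\mathbb R^d$ be nonempty, open, and convex; Theorem 1 of Lim and Glynn (2012) has $\Omega=\mathbb R^d$. Write

$$\|x\|=\max_i|x_i|,\qquad s(x)=1+\|x\|,\qquad B(x,r)=\{y:\|y-x\|\le r\}.$$

A *cube* is a set $B(x,r)\subset\Omega$ with $r>0$. Let $\mathscr C$ be the set of real-valued convex functions on $\Omega$, and let $w:\Omega\to(0,\infty)$ be continuous. The estimator $\hat g_n$ is any minimizer over $\mathscr C$ of

$$\varphi_n(g)=\frac1n\sum_{i=1}^nw(X_i)(Y_i-g(X_i))^2.$$

A minimizer exists and is found by quadratic programming (Lim and Glynn 2012, Proposition 1). Each a.s. statement below holds on a single event for all choices of minimizers. The estimator of Lim and Glynn coincides with one such minimizer on the convex hull of the $X_i$, so it is covered.

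We use the following assumptions.

**A1.** The sequence $((X_i,Y_i):i\ge1)$ is stationary and ergodic, with each term distributed as $(X,Y)$. Also $P(X\in\Omega)=1$, and $P(X\in B)>0$ for every cube $B$.

**A2.** Relation (1) holds for a Borel function $f_*$, and the conditional distribution of $\nu=Y-f_*(X)$ given $X$ has mean zero.

**A3.** $\mathbb E[\,w(X)\,|\nu|\min(|\nu|,s(X))\,]<\infty$.

Either $\mathbb E[w(X)\nu^2]<\infty$ or $\mathbb E[w(X)s(X)|\nu|]<\infty$ implies A3. By comparison, Lim and Glynn assume i.i.d. data and

$$\mathbb E[w(X)(Y^2+\|X\|^2+1)]<\infty. \tag{4}$$

When $\Omega$ is bounded and $w=1$, A3 says exactly that $\mathbb E|\nu|<\infty$.

**THEOREM 1.** *Assume A1–A3 and $f_*\in\mathscr C$. Then, for each compact $K\subset\Omega$,*

$$\sup_K|\hat g_n-f_*|\to0\quad a.s.$$

To treat nonconvex $f_*$, let $L^2$ be the Hilbert space with inner product $\langle g,h\rangle=\mathbb E[w(X)g(X)h(X)]$ and norm $\|\cdot\|_2$.

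**PROPOSITION 1.** *Assume A1 and that $f_*-g_0\in L^2$ for some $g_0\in\mathscr C$. Then a unique $g_*\in\mathscr C$ minimizes $\|f_*-g\|_2$, and*

$$\langle f_*-g_*,\,g-g_*\rangle\le0\quad\text{whenever } g\in\mathscr C\text{ and } g-g_*\in L^2. \tag{5}$$

**PROOF.** The set $D=\{g-g_0:g\in\mathscr C\}\cap L^2$ is convex. An $L^2$-convergent sequence in $D$ has a subsequence that converges almost everywhere, hence on a dense subset of $\Omega$ by A1. Convex functions with finite limits on a dense subset of $\Omega$ converge everywhere to a member of $\mathscr C$ (Rockafellar 1970, Theorem 10.8). So $D$ is closed, and projecting $f_*-g_0$ onto $D$ gives $g_*$ and (5). Continuous functions that agree almost everywhere are equal by A1, which gives uniqueness. □

**THEOREM 2.** *Assume A1–A3 and that $f_*-g_0\in L^2$ for some $g_0\in\mathscr C$. Then, for each compact $K\subset\Omega$,*

$$\sup_K|\hat g_n-g_*|\to0\quad a.s.$$

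Under (4) we may take $g_0=0$, so Theorem 2 contains the conjecture of Lim and Glynn. We next turn to necessity.

**THEOREM 3.** *Assume A1 with i.i.d. pairs, and assume (1) with $f_*\in\mathscr C$. Suppose that one of the following holds.*

(a) *The noise $\nu$ is independent of $X$, $\mathbb E[w(X)s(X)]<\infty$, and $\mathbb E|\nu|=\infty$.*

(b) *The set $\Omega$ contains no line, $\nu$ is conditionally symmetric given $X$, $\mathbb E[w(X)s(X)(s(X)+|f_*(X)|)]<\infty$, and A3 fails.*

*Then $\limsup_n\sup_B|\hat g_n-f_*|=\infty$ a.s. for every cube $B$.*

For independent integrable noise, Theorem 1 gives the limit $f_*+\mathbb E\nu$. Together with part (a), this proves (2). Part (b) shows that A3, including the role of $\|X\|$, is the exact condition for symmetric heteroscedastic noise on domains such as the positive orthant. We do not claim that A3 is necessary outside these two settings.

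Rates require a local regularity assumption.

**A4.** The pairs are i.i.d. and $f_*\in\mathscr C$. On a neighborhood of some cube $U$, the law of $X$ has a density that is bounded above and away from zero, and $f_*$ has a continuous positive definite Hessian.

Set

$$\gamma_p=\frac{2(p-1)}{p(d+2)},\qquad p_d=\begin{cases}(d+4)/2,&d\le4,\\ 2d/(d-2),&d\ge4.\end{cases}$$

**THEOREM 4.** *Assume A1–A4. Let $1<p<p_d$, and let $K$ be a cube in the interior of $U$.*

(a) *If $\mathbb E[|\nu|^p\mid X]$ is bounded on $\{X\in U\}$, then*

$$n^{\gamma_p}\sup_K|\hat g_n-f_*|\to0\quad a.s.$$

(b) *If $\nu$ is independent of $X$ and $\mathbb E|\nu|^p=\infty$, then*

$$\limsup_{n\to\infty}\,n^{\gamma_p}\sup_K|\hat g_n-f_*|=\infty\quad a.s.$$

Thus, for independent noise, finite variance is equivalent to the uniform rate $o(n^{-1/(d+2)})$, in every dimension.

The exponent has a simple interpretation. The largest noise term has size about $n^{1/p}$. The fit absorbs it with a bump of height $r^2$ over about $nr^d$ observations, and $nr^{d+2}=n^{1/p}$ gives $r^2=n^{-\gamma_p}$.

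As $p\uparrow p_d$, the exponent increases to $\min(2/(d+4),1/d)$. This is the exponent of the worst-case $L^2$ error of convex least squares under Gaussian noise (Kur et al. 2024, Wang 2026). We make no claim about exact rates for $p\ge p_d$.

## 3. Proofs of Theorems 1–4

For a function $\phi$ of $(x,y)$, write

$$\mu_n(\phi)=\frac1n\sum_{i=1}^nw(X_i)\phi(X_i,Y_i),\qquad\mu(\phi)=\mathbb E[w(X)\phi(X,Y)].$$

Let $I_K$ be the indicator of $\{x\in K\}$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

If $\hat g_n-\psi\in\mathscr C$, then $\hat g_n-t\psi\in\mathscr C$ for $0\le t\le1$. The derivative of $\varphi_n(\hat g_n-t\psi)$ at $t=0$ is therefore nonnegative. Equivalently, for every function $f$,

$$\mu_n\big((\hat g_n-f)\psi\big)\le\mu_n\big((Y-f)\psi\big). \tag{6}$$

We also use two standard facts. A convex function bounded in absolute value by $M$ on $B(x,R+r)$ is $(2M/r)$-Lipschitz on $B(x,R)$. A locally uniformly bounded sequence in $\mathscr C$ has a locally uniformly convergent subsequence (Rockafellar 1970, Theorem 10.9).

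### 3.1. Proof of Theorems 1 and 2

Theorem 1 is the case $g_*=f_*$ of Theorem 2, so we prove Theorem 2.

*Step 1. Truncate the error without losing convexity.* For an affine function $b$, let $|b|=\sup_{x\in\mathbb R^d}|b(x)|/s(x)$. The Lipschitz constant of $b$ is $(\max_{B(x,r)}b-b(x))/r$, and $\|y-x\|\le s(x)s(y)$. Hence

$$|b|\le|b(x)|+\frac{s(x)}r\Big(\max_{B(x,r)}b-b(x)\Big). \tag{7}$$

For $g\in\mathscr C$, let $\Gamma(g)=1+\sup_\Omega g^-/s$, where $g^-=\max(-g,0)$. Applying (7) to an affine function that supports $g$ at the center of a cube $B$ gives

$$\Gamma(g)\le C_B\Big(1+\sup_B|g|\Big), \tag{8}$$

where $C_B$ depends only on $B$.

**PROPOSITION 2.** *Let $f,g\in\mathscr C$, $u=g-f$, and $k\ge1$. Define*

$$\psi=\min\Big\{k,\ \inf_b\lambda_b\,(g-b)\Big\},\qquad\lambda_b=\frac{k}{k+\Gamma(g)+|b|},$$

*where $b$ ranges over the affine functions with $b\le f$ on $\Omega$. Then:*

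(i) *$g-\psi\in\mathscr C$ and $|\psi|\le ks$.*

(ii) *$\psi(x)$ lies between $0$ and $u(x)$ for each $x$. In particular, $\psi^2\le u\psi$.*

(iii) *For each compact $K\subset\Omega$ there is $L\ge1$, depending only on $f$ and $K$, such that*

$$|\psi|\ge\min\Big\{\frac kL,\ \frac{k|u|}{k+\Gamma(g)+L}\Big\}\quad\text{on }K.$$

**PROOF.** Since $g-b\ge-(\Gamma(g)+|b|)s$, we have $-ks\le\psi\le k$. The function $g-\psi$ is the supremum of the convex functions $g-k$ and $(1-\lambda_b)g+\lambda_bb$. This proves (i).

Fix $x$ and put $t_b=f(x)-b(x)\ge0$, so that $g(x)-b(x)=u(x)+t_b$. Let $b_x$ support $f$ at $x$, so that $t_{b_x}=0$. Then

$$\min(0,u(x))\le\psi(x)\le\lambda_{b_x}u(x), \tag{9}$$

which proves (ii).

Choose $r>0$ so that the closed $r$-neighborhood of $K$ lies in $\Omega$. Since $f$ is bounded there and $b\le f$, (7) gives an $L\ge1$ with $|b|\le L(1+t_b)$ for all $x\in K$ and all $b$. If $u(x)<0$, then (iii) follows from (9) and $|b_x|\le L$. If $u(x)\ge0$, then for every $b$,

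$$\lambda_b(u(x)+t_b)\ge\frac{ku(x)+kt_b}{(k+\Gamma(g)+L)+Lt_b}\ge\min\Big\{\frac{ku(x)}{k+\Gamma(g)+L},\ \frac kL\Big\}.$$

Since also $k\ge k/L$, this proves (iii). □

*Step 2. Control the noise and fix a sample path.* Put $\rho=f_*-g_*$, so that $Y-g_*(X)=\nu+\rho(X)$. Let

$$H=|\nu|\min(|\nu|,s)+\rho^2.$$

Then $\mu(H)<\infty$. We claim that

$$(|\nu|+|\rho|)\,|t|\le t^2/2+kH\qquad\text{whenever }k\ge1\text{ and }|t|\le ks. \tag{10}$$

Indeed, $|\rho t|\le t^2/4+\rho^2$. If $|\nu|\le s$, use $|\nu t|\le t^2/4+\nu^2$; otherwise use $|\nu t|\le k|\nu|s$. Taking $t=k=1$ in (10) shows that $\mu((|\nu|+|\rho|)I_K)<\infty$ for compact $K\subset\Omega$.

Let compact sets $K_j$ increase to $\Omega$. By the ergodic theorem, almost every sample path has the following two properties.

First, $\mu_n(H)\to\mu(H)$, $\mu_n(HI_{K_j^c})\to\mu(HI_{K_j^c})$ for each $j$, and $\liminf_n\mu_n(I_B)>0$ for every cube $B$. (It suffices to consider rational cubes.)

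Second, whenever $v$ is continuous and $v_n\to v$ uniformly on $K_j$ along a subsequence, then along that subsequence

$$\mu_n\big((v_n^2-(\nu+\rho)v_n)I_{K_j}\big)\to\mu\big((v^2-\rho v)I_{K_j}\big). \tag{11}$$

When $v_n=v$ is a polynomial with rational coefficients, (11) follows from the ergodic theorem and A2. The general case follows by uniform approximation, because $\mu_n((1+|\nu|+|\rho|)I_{K_j})$ is bounded.

We fix such a path for the rest of the proof. Let $u_n=\hat g_n-g_*$ and $\Gamma_n=\Gamma(\hat g_n)$. Let $\psi_{n,k}$ be the function of Proposition 2 for $f=g_*$ and $g=\hat g_n$. By (6),

$$\mu_n(\psi_{n,k}^2)\le\mu_n(u_n\psi_{n,k})\le\mu_n((\nu+\rho)\psi_{n,k}). \tag{12}$$

*Step 3. Bound $\hat g_n$ on compact sets.* Relations (10) and (12) with $k=1$ give

$$\mu_n(u_n\psi_{n,1})\le2\mu_n(H)=O(1).$$

Fix a cube $B$ and let $t_n=\min_B|u_n|$. The integrand above is nonnegative, so Proposition 2(iii) yields

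$$t_n\min\Big\{\frac1L,\ \frac{t_n}{1+\Gamma_n+L}\Big\}\,\mu_n(I_B)=O(1).$$

Since $\Gamma_n\ge1$ and $g_*$ is bounded on $B$, we obtain

$$\min_B|\hat g_n|=O(\sqrt{\Gamma_n})\quad\text{for every cube }B. \tag{13}$$

We pass from minima to maxima by the simplex argument of Lim and Glynn (2012, Proposition 4). Given $x\in\Omega$, choose a simplex in $\Omega$ with $x$ in its interior. For small $r$, any $d+1$ points, one from each cube of radius $r$ about a vertex, have a convex hull containing $B(x,3r)$. By (13) and convexity, $\hat g_n\le C\sqrt{\Gamma_n}$ on $B(x,3r)$.

By (13) again, there are points $x_n\in B(x,r)$ with $\hat g_n(x_n)\ge-C\sqrt{\Gamma_n}$. For $y\in B(x,r)$ we have $2x_n-y\in B(x,3r)$, and so

$$\hat g_n(y)\ge2\hat g_n(x_n)-\hat g_n(2x_n-y)\ge-3C\sqrt{\Gamma_n}.$$

Hence $\sup_K|\hat g_n|=O(\sqrt{\Gamma_n})$ for every compact $K\subset\Omega$. Now (8) gives $\Gamma_n=O(\sqrt{\Gamma_n})$. Therefore $\Gamma_n$ is bounded, and $\hat g_n$ is locally uniformly bounded.

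*Step 4. Identify the limit.* The functions $\hat g_n$ and, for each $k$, $\hat g_n-\psi_{n,k}$ are convex and locally uniformly bounded. So every subsequence has a further subsequence along which $\hat g_n\to g\in\mathscr C$ and $\psi_{n,k}\to\psi_k$ for all integers $k\ge1$, locally uniformly. Put $u=g-g_*$. Since $\Gamma_n$ is bounded, Proposition 2(ii) and (iii) show that $\psi_k\to u$ pointwise as $k\to\infty$.

By (12), $\mu_n(\psi_{n,k}^2-(\nu+\rho)\psi_{n,k})\le0$. By (10), this integrand is at least $-kH$. Using that bound outside $K_j$ and (11) on $K_j$, we find

$$\mu\big((\psi_k^2-\rho\psi_k)I_{K_j}\big)\le k\,\mu(HI_{K_j^c}).$$

The integrand on the left is at least $-\rho^2/4$, which is integrable. Apply Fatou's lemma, first as $j\to\infty$ and then as $k\to\infty$, to get $\mu(u^2-\rho u)\le0$. Since $u^2-\rho u\ge(u^2-\rho^2)/2$, it follows that $u\in L^2$. Then (5) gives

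$$\|u\|_2^2\le\langle\rho,u\rangle\le0.$$

By continuity and A1, $g=g_*$. Every subsequence thus has a further subsequence converging locally uniformly to $g_*$, which proves both theorems. □

### 3.2. Proof of Theorem 3

*Step 1. Obtain a criterion for divergence.*

**PROPOSITION 3.** *Let $D_n$ be random variables and $C\ge1$ a constant. Suppose that for each $\Lambda>C$ there are independent events $E_n$ with $\sum_nP(E_n)=\infty$ and*

$$P(E_n\cap\{D_n\le\Lambda\})\le(C/\Lambda)P(E_n)\quad\text{for all large }n.$$

*Then $\limsup_nD_n=\infty$ a.s.*

**PROOF.** Let $G_n=E_n\cap\{D_n>\Lambda\}$, so that $\sum_nP(G_n)=\infty$. By the theorem of Kochen and Stone (1964),

$$P(G_n\text{ infinitely often})\ge\limsup_{n\to\infty}\frac{(\sum_{i\le n}P(G_i))^2}{\sum_{i,j\le n}P(G_i\cap G_j)}.$$

Since $P(G_i\cap G_j)\le P(E_i)P(E_j)$ for $i\ne j$, the right side is at least $(1-C/\Lambda)^2$. So $P(\limsup_nD_n\ge\Lambda)\ge(1-C/\Lambda)^2$. Let $\Lambda\to\infty$. □

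*Step 2. In case (a), show that one observation often outweighs all earlier ones.* This step adapts classical arguments of Kesten (1970) and Erickson (1973). For a fixed cube $B$, put

$$\zeta_i=1+|\nu_i|,\qquad V_i=w(X_i)s(X_i)\zeta_i,\qquad D_n=\frac{I(X_n\in B)\,\zeta_n}{\sum_{i<n}V_i}\quad(n\ge2).$$

The function $\tau(t)=\mathbb E\min(\zeta_1,t)$ is concave, vanishes at zero, and increases to infinity. Hence $\min(\zeta_1,t)/\tau(t)\le\zeta_1/\tau(\zeta_1)$. The left side has mean one and tends to zero as $t\to\infty$. Dominated convergence therefore forces $\mathbb E[\zeta_1/\tau(\zeta_1)]=\infty$.

It follows that the independent events

$$E_n=\{X_n\in B,\ \zeta_n\ge n\Lambda^2\tau(\zeta_n)\}$$

satisfy $\sum_nP(E_n)=\infty$. Also $\mathbb E\min(V_1,t)\le C\tau(t)$ with $C=\mathbb E\max(1,w(X)s(X))$. Condition on $(X_n,\zeta_n)$, with $E_n$ occurring and $\zeta_n=t$. For $\Lambda\ge1$, Markov's inequality gives

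$$P\Big(\sum_{i<n}V_i\ge t/\Lambda\Big)\le\frac{\Lambda n}t\,\mathbb E\min(V_1,t)\le\frac C\Lambda.$$

By Proposition 3, $\limsup_nD_n=\infty$ a.s.

*Step 3. Show that such an observation moves the fit.* Suppose that $\sup_B|\hat g_n-f_*|\le M$, $X_n\in B$, and $|\nu_n|\ge M+1$. Let $\sigma$ be the sign of $\nu_n$. Apply Proposition 2 with $g=\hat g_n$, $f=f_*+\sigma(M+1)$, and $k=1$.

On $B$ we have $-\sigma(g-f)\ge1$. So (8) and Proposition 2(ii) and (iii) give $-\sigma\psi(X_n)\ge c$, where $c$ depends only on $M$, $B$, and $f_*$. The left side of (6) is nonnegative, and $|\psi|\le s$. Separating the $n$th term on the right side gives

$$c\,w(X_n)(|\nu_n|-M-1)\le(M+1)\sum_{i<n}V_i.$$

Thus $D_n$ is bounded along any path on which $\sup_B|\hat g_n-f_*|$ is bounded. By Step 2, this proves part (a).

*Step 4. Prove part (b).* Since $\Omega$ contains no line, neither does the closed convex cone generated by $\{(1,x):x\in\Omega\}$. Some linear functional is therefore strictly positive on the unit vectors of that cone. Rescaling it gives an affine function $\ell$ with $\ell\ge s$ on $\Omega$. Taking $\psi=\pm\ell$ in (6), we get

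$$\mu_n(f_*\ell)+\mu_n(\nu\ell)=\mu_n(\hat g_n\ell)\ge-\Gamma(\hat g_n)\,\mu_n(s\ell).$$

The averages $\mu_n(f_*\ell)$ and $\mu_n(s\ell)$ have finite limits. Because A3 fails, the i.i.d. symmetric variables $w(X_i)\nu_i\ell(X_i)$ are not integrable. Hence $\limsup_n|\mu_n(\nu\ell)|=\infty$ a.s. Symmetry and Kolmogorov's zero-one law then give $\liminf_n\mu_n(\nu\ell)=-\infty$ a.s. So $\Gamma(\hat g_n)$ is unbounded, and (8) completes the proof. □

### 3.3. Proof of Theorem 4

Let $m>0$ be a lower bound on the eigenvalues of the Hessian of $f_*$ on $U$. Put $\kappa=m/12$ and $u_n=\hat g_n-f_*$. Define

$$\beta_0=\max\Big(\frac12,\,1-\frac2d\Big),\qquad\beta_p=\frac{d+2}{d+2p}.$$

The condition $1<p<p_d$ is equivalent to $\max(\beta_0,1/p)<\beta_p<1$. Fix $\delta>0$ and let $r_n=\delta n^{-\gamma_p/2}$. Then

$$nr_n^{d+2}=\delta^{d+2}n^{1/p},\qquad nr_n^d=\delta^dn^{1/(p\beta_p)}. \tag{14}$$

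*Step 1. Replace the fit by the truth on a small cube.* The next construction uses strong convexity to limit the reach of supporting planes. Cheng and Zhang (2026) use a related construction in their study of $L^2$ risk.

**PROPOSITION 4.** *Let $f$ equal $f_*$ plus a constant. Let $g\in\mathscr C$ satisfy $|g-f|\le\kappa r^2$ on $B(x_0,3r)\subset U$. Then some $h\in\mathscr C$ lies between $f$ and $g$ at every point, equals $f$ on $B(x_0,r)$, and equals $g$ outside $B(x_0,3r)$.*

**PROOF.** Let $h$ be the supremum of all affine functions that support $f$ at a point of $B(x_0,2r)$ or support $g$ at a point outside $B(x_0,2r)$. Then $h$ is convex and $\min(f,g)\le h\le\max(f,g)$.

Let $x\in B(x_0,r)$, and let $a$ support $g$ at $y\notin B(x_0,2r)$. Let $x_1$ and $x_2$ be the points of the segment $[x,y]$ at distances $r/2$ and $r$ from $x$. The function $g-a$ is convex, nonnegative, and zero at $y$, so $0\le(g-a)(x_2)\le(g-a)(x_1)$. Therefore

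$$a(x)=2a(x_1)-a(x_2)\le2g(x_1)-g(x_2)\le2f(x_1)-f(x_2)+3\kappa r^2\le f(x).$$

The last step uses $f(x)-2f(x_1)+f(x_2)\ge mr^2/4=3\kappa r^2$. Hence $h(x)=f(x)$.

Now let $x\notin B(x_0,3r)$, and let $b$ support $f$ at $y\in B(x_0,2r)$. Let $x_1$ be the point of $[y,x]$ at distance $r$ from $y$. Then $(g-b)(y)\le\kappa r^2$, whereas $(g-b)(x_1)\ge mr^2/2-\kappa r^2=5\kappa r^2$. By convexity, $(g-b)(x)>0$. Hence $h(x)=g(x)$. □

*Step 2. Bound the noise on a small cube.* For $Q=B(y,4r)\subset U$, let $\mathcal H(Q)$ be the set of convex $(1/r)$-Lipschitz functions $v:Q\to[-1,1]$, extended by zero outside $Q$. Define

$$\xi_i=w(X_i)\nu_iI(X_i\in U),\qquad Z_n(Q)=\sup_{v\in\mathcal H(Q)}\Big|\sum_{i\le n}\xi_iv(X_i)\Big|.$$

For any set $S$, let $N_n(S)$ be the number of $i\le n$ with $X_i\in S$.

Suppose that $f$ is $f_*$ plus a constant and that

$$|\hat g_n-f|\le\kappa r^2\quad\text{on }B(x_0,6r)\subset U. \tag{15}$$

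Take $h$ from Proposition 4 with $g=\hat g_n$, and put $\psi=\hat g_n-h$. Let $b$ be the tangent to $f$ at $x_0$. The convex functions $f-b$, $\hat g_n-b$, and $h-b$ are bounded in absolute value by $Cr^2$ on $B(x_0,6r)$. They are therefore $Cr$-Lipschitz on $B(x_0,5r)$.

If $\|y-x_0\|\le r$, then $Q=B(y,4r)$ lies in $B(x_0,5r)$, and $\psi$ vanishes outside $Q$. So $\psi$ is $Cr^2$ times a difference of two members of $\mathcal H(Q)$, and

$$\Big|\sum_{i\le l}\xi_i\psi(X_i)\Big|\le Cr^2Z_l(Q)\quad\text{for all }l. \tag{16}$$

The constants here depend only on $f_*$ and $U$.

**PROPOSITION 5.** *Let $\beta_0<\beta\le1$. Suppose that $P(|\nu|>t\mid X)\le G(t)$ on $\{X\in U\}$, where $\int_0^\infty G(t)^\beta dt<\infty$. Then $\mathbb EZ_n(Q)\le C(nr^d)^\beta$, with $C$ independent of $n$ and $Q$.*

**PROOF.** After rescaling, $\mathcal H(Q)$ is a fixed class of bounded Lipschitz convex functions on a cube. Its log covering number in the uniform norm at scale $t$ is at most $Ct^{-d/2}$ (Bronshtein 1976, Theorem 6). Let $\epsilon_i$ be independent random signs. For any $j\ge1$ points, Dudley's chaining bound, stopped at the scale $a=j^{-2/d}$, gives

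$$\mathbb E\sup_{v\in\mathcal H(Q)}\Big|\sum_{i\le j}\epsilon_iv(x_i)\Big|\le C\Big(ja+\sqrt j\int_a^2t^{-d/4}dt\Big)\le Cj^\beta.$$

We now argue as in the usual multiplier inequality (Van der Vaart and Wellner 1996, Lemma 2.9.1). Symmetrize, and write $|\xi_i|=\int_0^\infty I(|\xi_i|>t)\,dt$. If $J_t$ is the number of $i\le n$ with $X_i\in Q$ and $|\xi_i|>t$, then

$$\mathbb EZ_n(Q)\le2\int_0^\infty\mathbb E\sup_{v}\Big|\sum_{i\le n}\epsilon_iI(|\xi_i|>t)v(X_i)\Big|\,dt\le C\int_0^\infty(\mathbb EJ_t)^\beta dt.$$

The last step conditions on the data and then uses Jensen's inequality. Finally, $\mathbb EJ_t\le Cnr^dG(t/\max_Uw)$. □

*Step 3. In case (a), make the bound hold for all small cubes at once.* Call $r$ *dyadic* if it is an integer power of 2. Call $Q=B(y,4r)\subset U$ a *grid cube* if $r\ge r_n$ is dyadic and $y\in r\mathbb Z^d$. There are $O(r_n^{-d})=O(n)$ grid cubes. We claim that for each $\eta>0$, a.s. for all large $n$,

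$$Z_n(Q)\le\eta\,nr^{d+2}\quad\text{for every grid cube }Q. \tag{17}$$

Choose $\beta$ with $\max(\beta_0,1/p)<\beta<\beta_p$. Proposition 5 applies with $G(t)=\min(1,Ct^{-p})$. Set

$$\alpha=\min\{(1-\beta/\beta_p)/p,\ d\gamma_p/2\}>0,$$

and fix an integer $j\ge1$ with $2^j\alpha\ge3$. Let $T_n=4^{-j}\eta nr_n^{d+2}$. For a given grid cube, let $t=4^{-j}\eta nr^{d+2}\ge T_n$ and

$$W=\max_{l\le n}\sup_{v\in\mathcal H(Q)}\Big|\sum_{i\le l}\xi_iI(|\xi_i|\le T_n)v(X_i)\Big|.$$

We have

$$W\le\max_{l\le n}Z_l(Q)+\sum_{i\le n}|\xi_i|\,I(|\xi_i|>T_n,\ X_i\in Q).$$

The sequence $Z_l(Q)$ is a submartingale. The inequalities of Doob and Markov therefore give

$$P(W>t)\le\frac Ct\big((nr^d)^\beta+nr^dT_n^{1-p}\big)\le Cn^{-\alpha}.$$

For the last step, note that the middle expression decreases in $r$, and evaluate it at $r_n$ using (14).

The inequality of Hoffmann-Jørgensen (Ledoux and Talagrand 1991, Proposition 6.7) states the following. If $W$ is the largest norm of the partial sums of independent Banach-space-valued variables, and $W'$ is the largest norm of a summand, then

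$$P(W>3a+a')\le P(W>a)^2+P(W'>a')\qquad(a,a'>0).$$

Here $W'\le T_n$, so $P(W>4a)\le P(W>a)^2$ for $a\ge T_n$. Iterating $j$ times gives

$$P(W>\eta nr^{d+2})\le P(W>t)^{2^j}\le Cn^{-3}.$$

This bound is summable over grid cubes and over $n$. Since $\mathbb E|\xi_1|^p<\infty$, we also have $\max_{i\le n}|\xi_i|=o(n^{1/p})$ a.s., so the truncation at $T_n$ is eventually inactive. The Borel–Cantelli lemma now gives (17).

We also need a lower bound on counts. For fixed $\theta\in(0,1]$, a.s. for all large $n$,

$$N_n(B(x,\theta r))\ge c\,nr^d\quad\text{whenever }r\ge r_n\text{ is dyadic and }B(x,\theta r)\subset U, \tag{18}$$

where $c$ depends only on $\theta$ and the design density. Indeed, each such cube contains one of $O(n)$ cubes $B(y,\theta r/2)\subset U$ with $y\in\theta r\mathbb Z^d$. By Chernoff's bound, the count in one of these is below half its mean with probability at most $\exp(-cnr_n^d)$. By (14), these probabilities are summable over the cubes and over $n$.

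*Step 4. Prove part (a).* We locate a point where the error is nearly maximal on its own scale, using the doubling argument of Poláčik et al. (2007).

By Theorem 1, $\Delta_n=\sup_U|u_n|\to0$ a.s. Suppose that $n$ is large and that $|u_n(x_1)|>\kappa r_n^2$ for some $x_1\in K$. Given $x_i$, let $\varrho_i$ be the dyadic number with

$$\kappa\varrho_i^2/4<|u_n(x_i)|\le\kappa\varrho_i^2.$$

If $|u_n|\le\kappa\varrho_i^2$ on $B(x_i,6\varrho_i)$, stop. Otherwise choose $x_{i+1}$ in this cube with $|u_n(x_{i+1})|>\kappa\varrho_i^2$, so that $\varrho_{i+1}\ge2\varrho_i$.

By induction, $\varrho_i<2(\Delta_n/\kappa)^{1/2}$ and $B(x_i,6\varrho_i)\subset B(x_1,12\varrho_i)\subset U$ once $\Delta_n$ is small enough. The procedure therefore stops. It produces a point $x_0$ and a dyadic $r>r_n$ such that (15) holds with $f=f_*$, and $|u_n(x_0)|>\kappa r^2/4$.

By Step 2, $u_n$ is $Cr$-Lipschitz on $B(x_0,5r)$. Hence $|u_n|\ge\kappa r^2/8$ on $B(x_0,\theta r)$, where $\theta\in(0,1]$ depends only on $f_*$ and $U$. The function $\psi$ of Step 2 satisfies $u_n\psi\ge0$ everywhere and $\psi=u_n$ on $B(x_0,r)$. Choose a grid cube $Q=B(y,4r)$ with $\|y-x_0\|\le r$. Then (18), (6), (16), and (17) give, in turn,

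$$c\,nr^{d+4}\le n\mu_n(u_n\psi)\le\sum_{i\le n}\xi_i\psi(X_i)\le Cr^2Z_n(Q)\le C\eta\,nr^{d+4}.$$

Here $c$ and $C$ do not depend on $\eta$, so this is impossible for small $\eta$. Thus $\sup_K|u_n|\le\kappa\delta^2n^{-\gamma_p}$ for all large $n$, a.s. Letting $\delta\downarrow0$ along a sequence proves part (a).

*Step 5. Prove part (b).* Let $K'$ be a cube in the interior of $K$, and take $n$ so large that $B(x,6r_n)\subset K$ for all $x\in K'$. When $X_n\in K'$, define

$$Q_n=B(X_n,4r_n),\qquad R_n=Z_{n-1}(Q_n)+r_n^2N_n(Q_n),\qquad D_n=|\nu_n|/R_n.$$

Otherwise put $D_n=0$. We first show that $\limsup_nD_n=\infty$ a.s.

By A3 and independence, $\mathbb E|\nu|<\infty$. So $p_0=\sup\{a>0:\mathbb E|\nu|^a<\infty\}$ lies in $[1,p]$. Since $p\beta_p>1$, we can choose $q\le p$ with

$$\mathbb E|\nu|^q=\infty\qquad\text{and}\qquad q<p_0\,p\beta_p.$$

(Take $q=p$ if $p_0=p$, and $q$ slightly above $p_0$ otherwise.) Put $\beta=\min(1,p\beta_p/q)$. Then $\beta\ge\beta_p>\beta_0$, and either $\beta=1$ or $\beta>1/p_0$. In both cases Proposition 5 applies with $G(t)=P(|\nu|>t)$. By (14), on $\{X_n\in K'\}$,

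$$\mathbb E[R_n\mid X_n,\nu_n]\le C\big((nr_n^d)^\beta+nr_n^{d+2}+r_n^2\big)\le Cn^{1/q}.$$

The events $E_n=\{X_n\in K',\ |\nu_n|>\Lambda^2n^{1/q}\}$ are independent, and their probabilities have an infinite sum. Given $E_n$, Markov's inequality shows that $D_n\le\Lambda$ has probability at most $C/\Lambda$. Proposition 3 gives $\limsup_nD_n=\infty$ a.s.

Now suppose that $D_n>0$ and that $\sup_K|u_n|\le e_n$, where $e_n=\kappa r_n^2/3$. Let $\sigma$ be the sign of $\nu_n$. Then (15) holds with $x_0=X_n$, $r=r_n$, and $f=f_*+2\sigma e_n$. The resulting $\psi$ vanishes outside $Q_n$ and satisfies $|\psi|\le3e_n$ and $-\sigma\psi(X_n)\ge e_n$.

Apply (6) with the function $f_*$, separate the $n$th term on the right, and use (16) with $l=n-1$. This gives

$$w(X_n)|\nu_n|\,e_n\le\sum_{i<n}\xi_i\psi(X_i)-n\mu_n(u_n\psi)\le Cr_n^2Z_{n-1}(Q_n)+Ce_n^2N_n(Q_n).$$

Hence $D_n\le C$. Since $D_n$ is a.s. unbounded, we conclude that $\sup_K|u_n|>\kappa\delta^2n^{-\gamma_p}/3$ infinitely often, a.s. Letting $\delta\uparrow\infty$ along a sequence proves part (b). □

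## 4. Extensions

*Extension 1: Convex and nondecreasing functions.* Replace $\mathscr C$ throughout by the set of convex functions that are nondecreasing in each coordinate. This class is preserved by convex combinations, suprema, pointwise limits, and the addition of constants. The supporting affine functions of its members are nondecreasing.

Proposition 2 therefore holds when the infimum is restricted to nondecreasing $b$, and Propositions 1 and 4 hold unchanged. So Theorems 1, 2, 3(a), and 4 hold with the same proofs. This strengthens Theorem 3 of Lim and Glynn (2012).

*Extension 2: Subgradients.* Under the hypotheses of Theorem 4(a),

$$n^{\gamma_p/2}\sup_{x\in K}\ \sup_{z\in\partial\hat g_n(x)}\|z-\nabla f_*(x)\|\to0\quad\text{a.s.}$$

To see this, let $K_1$ be a slightly larger concentric cube in the interior of $U$. For small $t>0$, apply the subgradient inequality at the points obtained by changing one coordinate of $x$ by $\pm t$. Taylor's theorem gives

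$$\|z-\nabla f_*(x)\|\le\frac2t\sup_{K_1}|\hat g_n-f_*|+Ct.$$

Take $t=\delta n^{-\gamma_p/2}$, apply Theorem 4(a) on $K_1$, and let $\delta\downarrow0$.

## 5. Examples

**Example 1 (A queue with heavy-tailed service times).** Consider an initially empty first-come, first-served single-server queue. Its service times are $xS_1,xS_2,\ldots$, where the $S_j$ are i.i.d. and independent of the arrivals, with $\mathbb ES_1<\infty$ and $\mathbb ES_1^2=\infty$. Run independent simulations at points $X_i$ drawn uniformly from $\Omega=(0,1)$. Let $Y_i$ be the waiting time of the 100th customer, and take $w=1$.

By Lindley's recursion, the waiting time is a maximum of affine functions of $x$, so $f_*$ is convex. It is at least $xS_{99}$ minus one interarrival time, so $\mathbb EY^2=\infty$ and (4) fails. It is at most $S_1+\cdots+S_{99}$, so A3 holds. Theorem 1 shows that the ordinary least-squares fit is strongly consistent.

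**Example 2 (Student noise).** Let $X$ be uniform on $(0,1)^d$, let $w=1$, and let $f_*(x)=\sum_jx_j^2$. Take i.i.d. data in which $\nu$ is independent of $X$ and has Student's distribution with $a$ degrees of freedom, where $1<a<p_d$. Then $\mathbb E|\nu|^p<\infty$ exactly when $p<a$. Apply Theorem 4(a) as $p\uparrow a$, and Theorem 4(b) with $p=a$. For every cube $K$, this gives

$$\limsup_{n\to\infty}\frac{\log\sup_K|\hat g_n-f_*|}{\log n}=-\frac{2(a-1)}{a(d+2)}\quad\text{a.s.}$$
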